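\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\bda}{\mathbf{a}}
\newcommand{\bde}{\mathbf{e}}
\newcommand{\bdu}{\mathbf{u}}
\newcommand{\bdv}{\mathbf{v}}
\newcommand{\bdw}{\mathbf{w}}
\newcommand{\bdy}{\mathbf{y}}
\newcommand{\bdz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\sigma}
\newcommand{\vs}{\varsigma}
\newcommand{\qed}{\hfill $\Box$\medskip}

\begin{document}

\title{Computing the nearest polynomial\\ with positive multiple roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider monic polynomials whose roots lie in a given compact interval
of the positive axis and carry prescribed multiplicities in a prescribed
order, with adjacent roots allowed to coalesce. For arbitrary real data and
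any weighted maximum norm on the coefficients, we prove that the backward
error has exactly one local minimizer in this family. The nearest
polynomial is characterized by an alternation property and is a Lipschitz
function of the data. A deterministic algorithm computes its roots to
accuracy $\eps$ in time polynomial in the degree, the input length and
$\log(1/\eps)$. It needs no initial iterate and no assumption on the noise,
the root separation or the condition number.
When the multiplicities are unknown, the same method finds the coarsest
multiplicity structure within a tolerance whenever that structure is
unique. It also finds a polynomial with at most $2\mu-1$ distinct roots
whenever the tolerance admits one with $\mu$. These two statements concern
roots in the same interval and allow an arbitrarily small margin in the
tolerance. The proofs rest on a nonlinear rule of signs for the map from
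positive roots to coefficients.
\end{abstract}

\section{Introduction}

Polynomials that share a multiplicity structure form what Kahan
\cite{kahan} called a pejorative manifold. Zeng \cite{zeng} showed that
multiple roots of an inexact polynomial can be calculated accurately by
projecting the data onto such a manifold. His theory of this projection is
local. The Gauss--Newton iteration is proved to converge when the data are
close to the manifold and the initial iterate is close to a stationary
point with distinct entries. The manifold and the initial iterate come from
numerical GCD computations, whose success depends on a series of rank
decisions.

Three global questions remain. Is the projection unique, and how can it be
told apart from other stationary points? Can it be computed efficiently
without a good initial iterate? Can one decide which manifolds pass within
a given distance of the data? The problem is nonconvex, and the global
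methods known to us take time exponential in the number $m$ of distinct
roots.

We answer these questions for roots in an interval $[\alpha,\beta]$ of the
positive axis, with the multiplicities listed in the order of the roots and
the backward error measured in a weighted maximum norm. This measure
includes the componentwise relative error of floating-point data. The class
includes many of the difficult examples in \cite{zeng}, such as
$(x-1)^{40}(x-2)^{30}(x-3)^{20}(x-4)^{10}$ and
$(x-0.9)^{18}(x-1)^{10}(x-1.1)^{16}$. Only the roots being sought must be
positive. The data may be any real monic polynomial.

In \S\ref{sec:rule} we prove a rule of signs. For two monic polynomials of
the same degree with positive roots, the difference of the unsigned
coefficients changes sign no more often than the difference of the sorted
roots. In \S\ref{sec:alt} we deduce that best approximation on a pejorative
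manifold follows the laws of linear Chebyshev approximation. For all data
there is a single local minimizer, and it is recognized by $m+1$ alternating
contacts. A collision of two roots counts as a contact, so the theorem also
covers the singular boundary of the manifold.

Algorithm A in \S\ref{sec:A} decides, up to an arbitrarily small margin,
whether the manifold meets a box of coefficients. It follows at most $mn$
algebraic arcs, where $n$ is the degree, and its bit complexity is
polynomial. As a result, the roots of the nearest polynomial can be computed
in polynomial time (Theorem \ref{thm:main}). Taking all multiplicities equal
to one gives the nearest polynomial with all roots in $[\alpha,\beta]$.

Algorithm B in \S\ref{sec:B} deals with unknown multiplicities. Among the
$2^{n-1}$ ordered structures it finds the coarsest one within a tolerance,
provided that this one is unique with a margin. Without any uniqueness
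assumption, it attains the least possible number of distinct roots within a
factor of two, at an arbitrarily small cost in the tolerance.

Our algorithms use extended precision, and we report no numerical
experiments. In \S\ref{sec:lim} we show that uniqueness can fail for roots
of both signs and for the Euclidean norm.

\section{Preliminaries}

\subsection{Notations}

Fix $0<\alpha<\beta$ and a multiplicity structure
$\ell=[\ell_1,\dots,\ell_m]$, that is, an ordered list of positive integers
with sum $n$. Root vectors range over the simplex
\[ \Delta=\{\,\bdz\in\mathbb R^m \mid \beta\ge z_1\ge\dots\ge z_m\ge\alpha\,\}. \]
We put $z_0=\beta$ and $z_{m+1}=\alpha$. For $0\le j\le m$, the $j$-th
{\em gap} is $g_j(\bdz)=z_j-z_{j+1}$, and {\em wall} $j$ is the facet
$g_j=0$. Define $\bde(\bdz)=(e_1(\bdz),\dots,e_n(\bdz))$ by
\[ E_{\bdz}(t)=\prod_{j=1}^m(1+z_jt)^{\ell_j}=1+\sum_{k=1}^n e_k(\bdz)\,t^k . \]
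Then $\prod_j(x-z_j)^{\ell_j}=x^n+\sum_k(-1)^ke_k(\bdz)x^{n-k}$. Up to
signs, $\bde$ is the coefficient operator of \cite{zeng}. It is injective on
$\Delta$, and we denote its Jacobian by $J$.

The data are a real polynomial $x^n+\sum_k(-1)^ka_kx^{n-k}$ and weights
$\omega_k>0$, the smallest of which is $\omega_{\min}$. The backward error is
\[ \eta(\bdz)=\max_{1\le k\le n}\ \omega_k\,|e_k(\bdz)-a_k| . \]
Throughout, $\|\cdot\|$ is the unweighted maximum norm, and
\[ \Gamma=\big(2n\max\{1,\beta\}/\min\{1,\alpha\}\big)^{n^2}. \]
The input of every algorithm is rational. {\em Polynomial time} means a
number of bit operations polynomial in $n$ and the length of the input,
which includes the accuracy $\eps$.

\subsection{Basic definitions and lemmas}

For $U(t)=\sum_ku_kt^k$, with $u_k=0$ when $k<0$, and for
$K=\{k_1<\dots<k_r\}\subseteq\{1,\dots,n\}$, let
\[ T_K(U)=\det\,[\,u_{k_a-b}\,]_{a,b=1}^r, \qquad T_\emptyset(U)=1 . \]
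These are minors of a convolution matrix of $U$.

\begin{lemma}\label{lem:minor}
{\em (a)} If $U(t)=\prod_{i=1}^{n-r}(1+\xi_it)$, then $T_K(U)$ is a sum of
at least one and at most $n^{n^2}$ monomials in the $\xi_i$, with
repetitions allowed. Each has degree $\sum_a(k_a-a)\le n^2$.

{\em (b)} The minor of $J(\bdz)$ with rows $K$ and a set $C$ of $r$ columns is
\[ \prod_{j\in C}\ell_j\prod_{\substack{i,j\in C\\ i<j}}(z_i-z_j)\;\cdot\;
T_K\Big(E_{\bdz}\Big/\prod_{j\in C}(1+z_jt)\Big). \]
Its degree is $\sum_a(k_a-1)\le n^2$, and it is positive in the interior of
$\Delta$.
\end{lemma}

{\em Proof.} Reverse the order of the rows and of the columns. By the dual
Jacobi--Trudi identity \cite[I.3]{macdonald}, $T_K(U)$ is the Schur
polynomial of the partition conjugate to $(k_r-r,\dots,k_1-1)$. This
partition has $k_r-r\le n-r$ parts, so the sum over semistandard tableaux
\cite[I.5]{macdonald} is not empty. This proves (a).

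For (b), let $U=E_{\bdz}/\prod_{j\in C}(1+z_jt)$. For $j\in C$ we have
\[ \partial E_{\bdz}/\partial z_j=\ell_j\,t\,U\prod_{i\in C\setminus\{j\}}(1+z_it). \]
Apart from the factors $\ell_j$, the submatrix is therefore $[u_{k_a-b}]$
times the Jacobian of the elementary symmetric functions of $(z_j)_{j\in C}$.
The latter has determinant $\prod_{i<j}(z_i-z_j)$. \qed

\begin{definition}
The {\bf word} of a real sequence is obtained by deleting its zeros and
replacing each maximal run of equal signs by that sign. A word {\bf contains}
another if the latter is a subsequence of it.

Let $\sg=(\sg_1,\dots,\sg_r)$ be a word with $r\ge1$. A {\bf move} of
$\bdy\in\Delta$ with word $\sg$ is a list $1\le j_1<\dots<j_r\le m$ such that
$g_{j_b-1}(\bdy)>0$ when $\sg_b=+$, and $g_{j_b}(\bdy)>0$ when $\sg_b=-$.
\end{definition}

The signs in a word always alternate. A move selects roots that have room to
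travel in the directions $\sg_b$. The next lemma shows that these roots can
drive the coefficients in any sign pattern with the same word, even if some
of them coincide.

\begin{lemma}\label{lem:move}
Let $j_1<\dots<j_r$ be a move of $\bdy$ with word $\sg$, and let
$s_1,\dots,s_n$ be signs with the same word. For small $\tau>0$ there are
points $\bdy(\tau)\in\Delta$, tending to $\bdy$ as $\tau\to0$, such that
$y_{j_b}(\tau)-y_{j_b}$ has sign $\sg_b$, all other entries are unchanged, and
\[ \bde(\bdy(\tau))=\bde(\bdy)+\tau\bdv+O(\tau^{3/2}). \]
Here $\operatorname{sign}v_k=s_k$ for all $k$, and $\|\bdv\|<\Gamma\min_k|v_k|$.
If the entries of $\bdy$ are distinct, then $\bdy(\tau)$ is affine in $\tau$.
\end{lemma}

{\em Proof.} Put $\xi_b=y_{j_b}$, $V=\prod_b(1+\xi_bt)$ and $U=E_{\bdy}/V$.
Let $\bdu_k=(u_{k-1},\dots,u_{k-r})$, and let
$\kappa_1<\dots<\kappa_{r-1}$ be the indices with $s_\kappa\ne s_{\kappa+1}$.
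Listing the rows of a determinant, define
\[ \lambda(\bdw)=\det\big(\bdw;\ \bdu_{\kappa_1}+\bdu_{\kappa_1+1};\ \dots;\
\bdu_{\kappa_{r-1}}+\bdu_{\kappa_{r-1}+1}\big), \]
and let $h(t)=\sg_1\lambda(1,t,\dots,t^{r-1})$. The coefficient of $t^k$ in
$tUh$ is $v_k=\sg_1\lambda(\bdu_k)$.

Expand $\lambda(\bdu_k)$ over the choices $c_a\in\{\kappa_a,\kappa_a+1\}$.
A term vanishes unless $k,c_1,\dots,c_{r-1}$ are distinct. In that case
$c_a<k$ exactly when $\kappa_a<k$, so the term is a minor $T_K(U)$ times
$(-1)^{\#\{a:\,\kappa_a<k\}}$. One such term is obtained by taking
$c_a=\kappa_a$ when $\kappa_a<k$, and $c_a=\kappa_a+1$ otherwise. Hence $v_k$
has sign $s_k$, and $|v_k|$ is a sum of between $1$ and $2^{n-1}$ minors.
Lemma \ref{lem:minor}(a) gives $\|\bdv\|<\Gamma\min_k|v_k|$.

Next put $t=-1/x$ in the determinant defining $h$. For $b=1,\dots,r-1$ in
turn, add $x$ times column $b+1$ to column $b$. This clears the first row
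except for its last entry, and gives
\[ h(-1/x)=\sg_1x^{1-r}Q(x),\qquad
Q(x)=\sum_{c_1<\dots<c_{r-1}}T_{\{c_1,\dots,c_{r-1}\}}\big((1+xt)U\big), \]
where again $c_a\in\{\kappa_a,\kappa_a+1\}$. The polynomial $Q$ has degree
less than $r$, and it is positive for $x>0$ by Lemma \ref{lem:minor}(a).

By the definition of a move, $\xi_b=\xi_{b+1}$ forces $\sg_b=+$ and
$\sg_{b+1}=-$. No three of the $\xi_b$ can therefore coincide, and
\[ \frac{\sg_1Q(x)}{\prod_b(x-\xi_b)}
=\sum_\xi\Big(\frac{A_\xi}{x-\xi}+\frac{B_\xi}{(x-\xi)^2}\Big), \]
summed over the distinct values $\xi$. At a simple pole $\xi=\xi_b$ we have
$B_\xi=0$, and $A_\xi$ has sign $\sg_1(-1)^{b-1}=\sg_b$. At a double pole
$\xi=\xi_b=\xi_{b+1}$, the sign of $B_\xi$ is $\sg_b=+$. With
$\theta_\xi=t/(1+\xi t)=-1/(x-\xi)$, the expansion reads
\[ th/V=\sum_\xi\,(A_\xi\theta_\xi-B_\xi\theta_\xi^2). \]

At a simple pole, displace $y_{j_b}$ by $\delta_b=\tau A_\xi/\ell_{j_b}$. At a
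double pole, displace the two roots by
\[ \delta_b=\frac{c\sqrt\tau+\tau A_\xi}{\ell_{j_b}},\qquad
\delta_{b+1}=-\frac{c\sqrt\tau}{\ell_{j_{b+1}}}, \]
where $c>0$ satisfies $c^2(1/\ell_{j_b}+1/\ell_{j_{b+1}})=2B_\xi$. For small
$\tau$ the displacements have the required signs. No zero gap decreases, so
$\bdy(\tau)\in\Delta$. As power series in $t$, coefficient by coefficient,
\[ \log\big(E_{\bdy(\tau)}/E_{\bdy}\big)
=\sum_b\ell_{j_b}\log(1+\delta_b\theta_{\xi_b})=\tau\,th/V+O(\tau^{3/2}). \]
Thus $E_{\bdy(\tau)}=E_{\bdy}+\tau\,tUh+O(\tau^{3/2})$. \qed

\section{The nearest polynomial with given multiplicities}

\subsection{Remarks on previous work}

Zeng \cite{zeng} proved that $J$ has full rank at distinct complex roots and
derived local convergence and first-order error bounds. Wu and Zeng
\cite{wuzeng} established well-posedness for data sufficiently near a
manifold. Nearest polynomials with multiple roots in a Euclidean norm were
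studied by parametric minimization in \cite{karmarkar,zhiwu,lizhi}, and by
computing all critical points in \cite{leesturmfels}. General real algebraic
algorithms \cite{renegar} solve our problem, but their cost contains a
factor $n^{O(m)}$. These works do not require positive roots.

The closest structural results concern real-rooted polynomials whose first
few coefficients are fixed exactly. Following Arnold \cite{arnold}, Kostov
\cite{kostov} proved that the strata of such slices are contractible or
empty. Meguerditchian \cite{meg} and Lien and Schabert \cite{lien}
characterized the polynomials with an extreme next coefficient by an
alternation of single and multiple roots. That pattern reappears below in
the contacts at the walls. Here every coefficient is inexact, and the active
coefficients are neither known in advance nor consecutive.

For linear maps, the rule of signs below is the variation diminishing
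property of totally positive matrices \cite{karlin}. It does not pass to
nonlinear maps by integration, since an average of such matrices need not be
totally positive; see \cite{katz}. We adapt instead the descent argument of
Gale and Nikaido \cite{gale} for maps with positive principal minors. The
route from a bound on sign changes to alternation, strong uniqueness and
Lipschitz continuity is modeled on Chebyshev approximation
\cite{cheney,tornheim}.

\subsection{A nonlinear rule of signs}\label{sec:rule}

\begin{lemma}\label{lem:toward}
If $\bdz\ne\bdy$ in $\Delta$ and $\bdz-\bdy$ has word $\sg$, then $\bdy$ has a
move with word $\sg$ such that $\operatorname{sign}(z_{j_b}-y_{j_b})=\sg_b$
for all $b$.
\end{lemma}

{\em Proof.} Take the first index of each positive run and the last index of
each negative run. In the first case $y_{j-1}\ge z_{j-1}\ge z_j>y_j$. In the
second, $y_j>z_j\ge z_{j+1}\ge y_{j+1}$. \qed

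\begin{theorem}\label{thm:rule}
Let $\bdz\ne\bdy$ in $\Delta$, and let $(\sg_1,\dots,\sg_r)$ be the word of
$\bdz-\bdy$. For any $1\le k_1<\dots<k_r\le n$,
\[ \max_{1\le a\le r}\ \sg_a\big(e_{k_a}(\bdz)-e_{k_a}(\bdy)\big)
\ \ge\ \|\bde(\bdz)-\bde(\bdy)\|/\Gamma\ >\ 0 . \]
\end{theorem}

{\em Proof.} Let $B_1,\dots,B_r$ be the index sets of the runs of
$\bdz-\bdy$. Consider points $\bdw\in\Delta$ with each $w_j$ in the closed
interval between $y_j$ and $z_j$. Let $A(\bdw)$ be the set of those $a$ for
which $w_j\ne z_j$ for some $j\in B_a$. Let $Y$ consist of the pairs
$(\bdw,t)$ such that $\|\bde(\bdw)-\bde(\bdy)\|\le\Gamma t$ and
\begin{equation}\label{eq:gain}
\sg_a\big(e_{k_a}(\bdw)-e_{k_a}(\bdy)\big)\ge t
\end{equation}
holds for all $a\in A(\bdw)$ and for at least one $a\in\{1,\dots,r\}$. The
set $Y$ is bounded and contains $(\bdy,0)$. It is closed because
$a\in A(\bdw)$ is an open condition on $\bdw$. Choose $(\bdw,t)\in Y$ with $t$
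maximal.

Suppose $\bdw\ne\bdz$. The word of $\bdz-\bdw$ is the word of
$(\sg_a)_{a\in A(\bdw)}$. Choose signs $s_1,\dots,s_n$ with this word and with
$s_{k_a}=\sg_a$ for $a\in A(\bdw)$. Lemmas \ref{lem:toward} and \ref{lem:move}
give a curve $\bdw(\tau)$ and a vector $\bdv$. For small $\tau$ the curve
stays between $\bdy$ and $\bdz$, and $A(\bdw(\tau))=A(\bdw)\ne\emptyset$.
Take $c$ with $\|\bdv\|/\Gamma<c<\min_k|v_k|$. Then
$(\bdw(\tau),t+c\tau)\in Y$ for small $\tau>0$, which is a contradiction.

Hence $\bdw=\bdz$, and (\ref{eq:gain}) holds for some $a$ with
$t\ge\|\bde(\bdz)-\bde(\bdy)\|/\Gamma$. \qed

A stationary point of the weighted least squares error is called a
{\em pejorative root} in \cite{zeng}. For exact data, the rule of signs
excludes spurious ones with positive, correctly ordered entries.

\begin{cor}\label{cor:ls}
Let $\bda=\bde(\bdz)$ with $\bdz\in\Delta$, and let
$F(\bdy)=\sum_k\omega_k^2(e_k(\bdy)-a_k)^2$. Then $\bdz$ is the only local
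minimizer of $F$ on $\Delta$. No other point of $\Delta$ with distinct entries
is a stationary point of $F$.
\end{cor}

{\em Proof.} Let $\bdy\ne\bdz$, and let $\sg$ be the word of $\bdz-\bdy$. By
Theorem \ref{thm:rule}, the word of $\bda-\bde(\bdy)$ does not contain $-\sg$.
Since words alternate, it is contained in $\sg$. A sublist of the move in
Lemma \ref{lem:toward} is therefore a move with this word. Apply Lemma
\ref{lem:move} with $s_k=\operatorname{sign}(a_k-e_k(\bdy))$ wherever that
difference is nonzero. Then $F(\bdy(\tau))=F(\bdy)-c\tau+O(\tau^{3/2})$ with
$c>0$. If the entries of $\bdy$ are distinct, the curve is affine and the
gradient cannot vanish. \qed

\subsection{The alternation theorem}\label{sec:alt}

To treat collisions and coefficients together, we append the gaps to the
coefficients:
\[ f_{-j}=(-1)^{j+1}g_j\quad(0\le j\le m),\qquad f_k=e_k\quad(1\le k\le n). \]
Consider lists of pairs $(i,s)$ with index $i\in\{-m,\dots,n\}$ and sign
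$s=\pm$. Such a list is {\em alternating} if the indices increase strictly
and consecutive signs are opposite.

\begin{theorem}\label{thm:ext}
Let $\bdz\ne\bdy$ in $\Delta$, and take an alternating list of $m+1$ pairs.
Suppose that $s\,(f_i(\bdz)-f_i(\bdy))\le0$ for each of its pairs $(i,s)$ with
$i\le0$. Then it has a pair $(k,s)$ with $k\ge1$ and
\[ s\,\big(e_k(\bdz)-e_k(\bdy)\big)\ge\|\bde(\bdz)-\bde(\bdy)\|/\Gamma>0 . \]
\end{theorem}

{\em Proof.} Let $N$ of the pairs have positive index, with signs
$\pi_b=\vs(-1)^{b-1}$ for $b=1,\dots,N$. If $N=0$, let $\vs$ be opposite to the
last sign of the list. Call wall $j$ {\em used} if the index $-j$ occurs in
the list. Exactly $N$ walls are unused.

Counting upward from wall $0$, the $c$-th used wall has sign $\vs(-1)^c$. If
this is wall $j$ and $\nu$ unused walls precede it, then $j=c-1+\nu$. Put
$w_j=z_j-y_j$, so that $w_0=w_{m+1}=0$. The hypothesis at this wall becomes
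\[ \vs(-1)^\nu(w_{j+1}-w_j)\ge0 . \]

The unused walls cut the positions $0,\dots,m+1$ into stretches
$\nu=0,\dots,N$, and $\vs(-1)^\nu w_j$ is nondecreasing on stretch $\nu$. If
$N=0$ this forces $\bdz=\bdy$, so $N\ge1$. The nonzero $w_j$ have sign $\pi_1$
on stretch $0$ and sign $\pi_N$ on stretch $N$. On any other stretch $\nu$,
entries of sign $\pi_\nu$ precede those of sign $\pi_{\nu+1}$. Thus
$(\pi_1,\dots,\pi_N)$ contains the word of $\bdz-\bdy$, and Theorem
\ref{thm:rule} applies to the corresponding indices. \qed

\begin{definition}
Let $\bdy\in\Delta$ with $\eta(\bdy)>0$. The {\bf contacts} of $\bdy$ are the
pairs $(k,s)$ with $k\ge1$ and $s\,\omega_k(e_k(\bdy)-a_k)=\eta(\bdy)$, together
with the pairs $(-j,(-1)^j)$ for which $g_j(\bdy)=0$.
\end{definition}

\begin{theorem}\label{thm:alt}
For every $\bda\in\mathbb R^n$, the backward error $\eta$ has exactly one
local minimizer $\bdz^*$ on $\Delta$, and
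\begin{equation}\label{eq:strong}
\eta(\bdz)\ \ge\ \eta(\bdz^*)+\frac{\omega_{\min}}{\Gamma}\,
\|\bde(\bdz)-\bde(\bdz^*)\|\qquad\mbox{for all }\bdz\in\Delta .
\end{equation}
A point $\bdy\in\Delta$ with $\eta(\bdy)>0$ equals $\bdz^*$ if and only if it
has an alternating list of $m+1$ contacts. If $\hat\bdz^*$ is the minimizer
for other data $\hat\bda$ and the same weights, then
\[ \|\bde(\hat\bdz^*)-\bde(\bdz^*)\|\le\frac{2\Gamma}{\omega_{\min}}\,
\max_k\omega_k|\hat a_k-a_k| . \]
\end{theorem}

{\em Proof.} Suppose that $\bdy$ has $m+1$ alternating contacts, and let
$\bdz\ne\bdy$. At a wall contact,
$s\,(f_{-j}(\bdz)-f_{-j}(\bdy))=-g_j(\bdz)\le0$. Theorem \ref{thm:ext} gives a
contact $(k,s)$ with
\[ \eta(\bdz)\ge s\,\omega_k(e_k(\bdz)-a_k)
\ge\eta(\bdy)+\omega_k\|\bde(\bdz)-\bde(\bdy)\|/\Gamma . \]
So (\ref{eq:strong}) holds with $\bdy$ in place of $\bdz^*$. It holds trivially
if $\eta(\bdy)=0$.

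Now let $\bdy$ be a local minimizer with $\eta(\bdy)>0$. Let the signs of its
contacts of positive index have the word $\pi_b=\vs(-1)^{b-1}$,
$b=1,\dots,N$. Scan the walls $j=0,\dots,m$ in order. Use wall $j$ if
$g_j(\bdy)=0$ and $\vs(-1)^\nu=-1$, where $\nu$ is the number of walls left
unused so far. For the $c$-th used wall we have $j=c-1+\nu$, so its contact
has sign $(-1)^j=\vs(-1)^c$. The used walls, followed by $N$ contacts with
signs $\pi_1,\dots,\pi_N$, therefore form an alternating list. It has at least
$m+1$ members unless more than $N$ walls are unused.

In the latter case, let $o_0<\dots<o_N$ be the first $N+1$ unused walls. Then
$g_{o_b}(\bdy)>0$ whenever $\vs(-1)^b=-1$. For $b=1,\dots,N$, put $j_b=o_b$ if
$\vs(-1)^b=-1$, and $j_b=o_{b-1}+1$ otherwise. Since $o_{b-1}<j_b\le o_b$,
this is a move with word $-\pi$. Apply Lemma \ref{lem:move} with $s_k=-s$ at
every contact $(k,s)$ of positive index. All the largest residuals decrease,
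which contradicts local minimality.

Thus every local minimizer satisfies (\ref{eq:strong}), so there is at most
one. A minimizer exists by compactness. Finally, changing $\bda$ to $\hat\bda$
changes $\eta$ everywhere by at most $\max_k\omega_k|\hat a_k-a_k|$. Hence
$\eta(\hat\bdz^*)-\eta(\bdz^*)$ is at most twice this amount, and
(\ref{eq:strong}) gives the last assertion. \qed

For example, take $x^2-2x+2$ with $\ell=[1,1]$, unit weights and
$[\alpha,\beta]=[\frac12,2]$. At $y_1=y_2=\sqrt5-1$ the two residuals are
$2\sqrt5-4$ and $-(2\sqrt5-4)$. The contacts are $(-1,-)$, $(1,+)$ and
$(2,-)$, where the first comes from the collision of the roots. They
alternate, so $(x-\sqrt5+1)^2$ is the nearest polynomial.

\section{Algorithm A: global root-finding with given multiplicities}
\label{sec:A}

Let bounds $a_k^-\le a_k^+$ and an accuracy $\eps>0$ be given. We say that
$\bdz\in\Delta$ {\em fits} if $a_k^-\le e_k(\bdz)\le a_k^+$ for all $k$. It
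{\em fits within $\eps$} if no bound is violated by more than $\eps$.

The algorithm imposes the bounds one coefficient at a time. Like the Remez
exchange \cite{cheney}, it maintains an alternating list of nearly active
constraints. Here every exchange moves an index to the right, and this
limits the number of exchanges to $mn$.

\subsection{Constraints and certificates}

The number $\Lambda=2n(1+\beta)^n$ is a Lipschitz constant of every $f_i$ on
$[0,\beta]^m$. Put
\[ \gamma=\frac{\min\{\eps,\,\beta-\alpha\}}{20(n+1)\Lambda}. \]
We widen the box slightly and keep the roots slightly apart. The
{\em constraints} and their {\em slacks} are
\[ \begin{array}{lll}
(k,+): & a_k^++\eps/2-e_k, & 1\le k\le n,\\
(k,-): & e_k-a_k^-+\eps/2, & 1\le k\le n,\\
(-j,(-1)^j): & g_j-3\gamma, & 0\le j\le m .
\end{array} \]
In each case the slack of $(i,s)$ is a constant minus $sf_i$.

\begin{lemma}\label{lem:cert}
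If an alternating list of $m+1$ constraints has all slacks at most $2\gamma$
at some $\bdy\in\Delta$, then no point of $\Delta$ fits.
\end{lemma}

{\em Proof.} Suppose that $\bdz$ fits. Move it toward the point with equal
gaps by the fraction $6(m+1)\gamma/(\beta-\alpha)$ of the way. The resulting
point $\bdz'$ has all gaps at least $6\gamma$, and
$\|\bdz'-\bdz\|\le6(m+1)\gamma$. By the choice of $\gamma$, all its slacks are
at least $3\gamma$. Hence $s\,(f_i(\bdz')-f_i(\bdy))<0$ for every pair of the
list, contrary to Theorem \ref{thm:ext}. \qed

\subsection{Following an arc}

Let $H\subset\{-m,\dots,n\}$ be a set of $m-1$ indices, called {\em held}. We
construct a vector field along which $f_i$ is constant for all $i\in H$.

Let $o_0<\dots<o_d$ be the walls $j$ with $-j\notin H$. Then $d\ge1$, and
$K=H\cap\{1,\dots,n\}$ has $d-1$ elements. The roots in each group
$G_b=\{o_{b-1}+1,\dots,o_b\}$, $1\le b\le d$, will move together. Let
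$\hat J$ be the $n\times d$ matrix whose $b$-th column is the sum of the
columns of $J$ in $G_b$. By Lemma \ref{lem:minor}, all its minors are positive
in the interior of $\Delta$. Let $M_b$ be its minor with rows $K$ and column
$b$ omitted, with $M_1=1$ if $d=1$. An {\em arc} is a trajectory of
\begin{equation}\label{eq:ode}
\dot z_j=(-1)^{d-b+1}M_b(\bdz)\quad(j\in G_b),\qquad
\dot z_j=0\quad\mbox{for all other }j .
\end{equation}
Let $h(i)$ be the number of held indices greater than $i$.

\begin{lemma}\label{lem:arc}
Along an arc in the interior of $\Delta$, $\dot f_i=0$ for $i\in H$, and
$\dot f_i$ has sign $(-1)^{h(i)+1}$ for $i\notin H$.
\end{lemma}

{\em Proof.} For $i\ge1$, cofactor expansion shows that $-\dot e_i$ is the
determinant formed by the rows $K$ of $\hat J$ followed by row $i$. It
vanishes if $i\in K$. Otherwise $h(i)$ transpositions sort the rows, and the
assertion follows.

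The held gaps are constant. With $M_0=M_{d+1}=0$, the others satisfy
\begin{equation}\label{eq:gap}
\dot g_{o_b}=(-1)^{d-b+1}(M_b+M_{b+1}).
\end{equation}
For $i=-o_b$, the sign of $\dot f_i$ is thus $(-1)^{o_b+d-b}$, while
$h(i)=(o_b-b)+(d-1)$. \qed

By (\ref{eq:gap}), every term of
\[ \Psi(\bdz)=\sum_{b=0}^d(-1)^{d-b+1}\log g_{o_b}(\bdz) \]
increases along an arc. We use $\Psi$ to measure progress. We integrate by
Taylor series of high order, a standard device for polynomial differential
equations \cite{pouly}. The positivity in Lemma \ref{lem:minor} makes the
progress per step independent of the condition of $J$.

\begin{lemma}\label{lem:step}
Let $\bdy$ be a rational interior point of $\Delta$. Put
\[ \rho=\frac1{10n^2},\qquad
q_b=\min\{g_{o_{b-1}}(\bdy),\,g_{o_b}(\bdy)\},\qquad
t_*=\frac\rho4\,\min_{1\le b\le d}\frac{q_b}{M_b(\bdy)} . \]
The arc with $\bdz(0)=\bdy$ stays in the interior of $\Delta$ for
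$0\le t\le t_*$. On this interval $t_*\|\dot\bdz\|\le\beta$, and
\[ \Psi(\bdz(t_*))\ge\Psi(\bdy)+\rho/6 . \]
For rational $t\in[0,t_*]$, the point $\bdz(t)$ can be computed within
$2^{-N}$ in time polynomial in $n$, $N$ and the lengths of
$\alpha,\beta,\bdy,t$.
\end{lemma}

{\em Proof.} Translate each group $G_b$ by a complex number of modulus at
most $\rho q_b$. Since $q_b\le y_j$ for $j\in G_b$, every root changes by a
relative amount at most $\rho$. A difference of roots from two groups $G_b$
and $G_c$ has modulus at least $\max\{q_b,q_c\}$, so it changes by a relative
amount at most $2\rho$. By Lemma \ref{lem:minor}, $M_b$ is a positive
combination of products of at most $n^2$ such factors, each positive at
$\bdy$. On this polydisc, therefore,
\[ |M_b(\bdz)/M_b(\bdy)-1|\le(1+2\rho)^{n^2}-1<1/4 . \]
The solution of (\ref{eq:ode}) cannot reach the boundary of the polydisc for
complex $|t|<3t_*$, so it is holomorphic in that disc. This proves the
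assertions on the interior and on $\|\dot\bdz\|$.

Let $b$ attain the minimum in $t_*$. By time $t_*$, the group $G_b$ has
traveled at least $3\rho q_b/16$. By (\ref{eq:gap}), the adjacent gap of size
$q_b$ has changed by at least as much. Hence $\Psi$ gains at least
$\log(1+3\rho/16)\ge\rho/6$.

By Cauchy's estimate on $|t|=2t_*$, the Taylor polynomial of degree $N$ has
error at most $\beta2^{-N}$ on $[0,t_*]$. The components of the field are
integer polynomials of degree at most $n^2$, whose coefficients have absolute
sum $2^{O(n^2)}$. By induction, each entry of $\bdz^{(N)}(0)$ is an integer
polynomial in $\bdy$ of degree $O(Nn^2)$, whose coefficients have absolute sum
$2^{O(N(n^2+\log N))}$. The Taylor coefficients thus have polynomial length.
They are obtained one after another by substituting the truncated series into
$\hat J$ and evaluating the $M_b$ as determinants over $\mathbb Q[t]$. This
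takes polynomial time. \qed

\subsection{The procedure}

A {\em reference} $R$ is an alternating list of $m$ constraints whose last
sign is $+$. Whenever the point moves during stage $k$, the last member of
$R$ is $(k,+)$, and $H$ consists of the indices of the other members.

A constraint $(i,s)$ is {\em approaching} if $i<k$, $i\notin H$ and
$s=(-1)^{h(i)+1}$. By Lemma \ref{lem:arc}, these are exactly the constraints
of index less than $k$ whose slacks decrease along the arc. The {\em excess}
$e_k-a_k^+-\eps/2$ also decreases. Let $D$ be the minimum of the excess and
the slacks of the approaching constraints.

Fix an integer $S=O(n^5\log(\beta/\gamma))$ with
\[ S>mn\,\big(70n^2(m+1)\log(\beta/\gamma)+1\big), \]
and put $\delta=\gamma/(20S\Lambda)$. A {\em step} from a point $\bdy$ with
$D(\bdy)>\gamma$ first finds $t\in[0,t_*]$ such that
\begin{equation}\label{eq:step}
D(\bdz(t))\ge0,\qquad\mbox{and either }\ t=t_*\ \mbox{ or }\
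D(\bdz(t))\le\gamma/2 .
\end{equation}
It then replaces $\bdy$ by a point within $\delta$ of $\bdz(t)$ on a fixed
dyadic grid of mesh comparable to $\delta$.

To find $t$, evaluate $D(\bdz(t))$ within $\gamma/10$. Accept $t_*$ if its
computed value is at least $\gamma/10$. Otherwise bisect until the computed
value is within $\gamma/8$ of $\gamma/4$. The function $D(\bdz(t))$ is
decreasing and has Lipschitz constant $\Lambda\beta$ in $t/t_*$, so
$O(\log(\Lambda\beta/\gamma))$ evaluations suffice.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\small
\begin{tabbing}
\hspace{5mm}\=\hspace{5mm}\=\hspace{5mm}\=\hspace{5mm}\=\kill
{\bf Pseudo-code} (Algorithm A)\\
input: $\ell$, $\alpha$, $\beta$, bounds $a_k^\pm$, accuracy $\eps$\\[1mm]
set $y_j=\beta-3\gamma j$ for $j=1,\dots,m$\\
let $R$ consist of the constraints of the walls $m-1,\dots,1,0$\\
for $k=1,\dots,n$ do\\
\> if $(k,-)$ has negative slack, stop and report ``no fit''\\
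\> if $(k,+)$ has negative slack then\\
\>\> replace the last member of $R$ by $(k,+)$\\
\>\> loop\\
\>\>\> while $D(\bdy)>\gamma$, take a step\\
\>\>\> if the excess is at most $\gamma$, leave the loop\\
\>\>\> choose an approaching constraint $(i,s)$ with slack at most $\gamma$\\
\>\>\> if no member of $R$ has index below $i$, stop and report ``no fit''\\
\>\>\> replace the last member of $R$ with index below $i$ by $(i,s)$\\
\>\> end loop\\
\> end if\\
end do\\
output $\bdy$ and $R$
\end{tabbing}}}
\end{center}

\subsection{Correctness and complexity}

\begin{theorem}\label{thm:A}
In polynomial time, Algorithm A either outputs a point $\bdy\in\Delta$ that
fits within $\eps$, or correctly reports that no point of $\Delta$ fits. It
follows at most $mn$ arcs. At an output point, all slacks are at least
$-2\gamma$, and the members of the reference $R$ have slack at most $2\gamma$.
\end{theorem}

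{\em Proof.} {\em The reference.} The $a$-th member of a reference has sign
$(-1)^{m-a}$. This holds initially, and it is preserved when the last member
is replaced by $(k,+)$. An approaching constraint $(i,s)$ has $a=m-1-h(i)$
members below it, and $s=(-1)^{m-a}$. If $a\ge1$, it has the sign of the
member it replaces. If $a=0$, it extends $R$ to an alternating list of length
$m+1$.

Every replacement increases one index of $R$. The $a$-th index starts at
$a-m$ and never exceeds $n+a-m$. There are thus at most $mn$ replacements, and
each is followed by one arc, possibly with no steps.

{\em The slacks.} Call a constraint {\em imposed} if it belongs to a wall or
to a completed stage. We claim that after $\nu\le S$ steps,
\begin{equation}\label{eq:inv}
\begin{array}{l}
\mbox{every imposed constraint has slack at least }-\gamma-\nu\Lambda\delta,\\
\mbox{every member of $R$ has slack at most }\gamma+\nu\Lambda\delta .
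\end{array}
\end{equation}
Since $S\Lambda\delta<\gamma$, the claim keeps all gaps at least $\gamma$, so
Lemmas \ref{lem:arc} and \ref{lem:step} apply at each step.

The claim holds at the start, and a constraint enters $R$ only with slack at
most $\gamma$. Consider a step before rounding. The held slacks are constant.
By (\ref{eq:step}), the slack of $(k,+)$ remains nonpositive and the
approaching slacks remain nonnegative. The other imposed slacks do not
decrease. Rounding then changes each slack by at most $\Lambda\delta$.

When the loop of stage $k$ is left, the slack of $(k,+)$ lies in
$[-\gamma,2\gamma]$. The slacks of $(k,+)$ and $(k,-)$ add up to at least
$\eps$, so the latter is positive. If the loop is not entered, both are
nonnegative. This proves (\ref{eq:inv}).

{\em The number of steps.} Rounding changes $\Psi$ by at most
$2(m+1)\delta/\gamma<\rho/42$. A step with $t=t_*$ therefore increases $\Psi$
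by at least $\rho/7$. All gaps lie in $[\gamma,\beta]$, so an arc has at most
$70n^2(m+1)\log(\beta/\gamma)$ such steps. A shorter step ends the arc,
because afterwards $D\le\gamma/2+\Lambda\delta\le\gamma$. Hence the algorithm
stops after fewer than $S$ steps. The grid points have polynomial length, so
each step takes polynomial time by Lemma \ref{lem:step}.

{\em The result.} If ``no fit'' is reported, then $R$ together with $(k,-)$ or
with $(i,s)$ satisfies the hypothesis of Lemma \ref{lem:cert}, so the report
is correct. Otherwise all constraints are imposed at the end, and
(\ref{eq:inv}) gives the stated slacks. No bound is then violated by more than
$\eps/2+2\gamma\le\eps$. \qed

\begin{theorem}\label{thm:main}
Given $\ell$, $0<\alpha<\beta$, data $\bda$, positive weights and $\eps>0$, a
deterministic algorithm computes in polynomial time a point $\bdy\in\Delta$
with
\[ \eta(\bdy)\le\eta(\bdz^*)+\eps\qquad\mbox{and}\qquad\|\bdy-\bdz^*\|\le\eps, \]
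where $\bdz^*$ is the minimizer of Theorem \ref{thm:alt}.
\end{theorem}

{\em Proof.} Let $0<\eps'\le\eps/2$. We maintain numbers $\tau_0\le\tau_1$ and
a point $\bdy$ with $\tau_0\le\eta(\bdz^*)$ and $\eta(\bdy)\le\tau_1+\eps'$.
Start with $\bdy=(\beta,\dots,\beta)$, $\tau_0=0$ and $\tau_1=\eta(\bdy)$. At
the midpoint $\tau$, run Algorithm A with $a_k^\pm=a_k\pm\tau/\omega_k$ and
accuracy $\eps'/\max_k\omega_k$. If it reports ``no fit'', set $\tau_0=\tau$.
Otherwise set $\tau_1=\tau$ and keep its output. After polynomially many
rounds, $\eta(\bdy)\le\eta(\bdz^*)+2\eps'$. Then (\ref{eq:strong}) gives
$\|\bde(\bdy)-\bde(\bdz^*)\|\le2\Gamma\eps'/\omega_{\min}$.

We now use Ostrowski's theorem \cite[Appendix A]{ostrowski}. If two monic
polynomials of degree $n$ have coefficients $p_k$ and $\hat p_k$ of $x^{n-k}$,
all bounded in modulus by $c^k$, their roots can be paired within
\[ 2n\Big(\sum_{k=1}^n|p_k-\hat p_k|\,(2c)^{n-k}\Big)^{1/n}. \]
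Here we may take $c=n\beta$. For real roots the monotone pairing is optimal,
so this expression bounds $\|\bdy-\bdz^*\|$. Since $\log\Gamma$ is polynomially
bounded, an $\eps'$ of polynomial length makes the bound at most $\eps$. \qed

\section{Algorithm B: the multiplicity structure}\label{sec:B}

Numerical GCD methods \cite{zeng} infer the structure from singular values
and then check a residual. Theorem \ref{thm:main} lets us work with the
distances to the manifolds themselves. All roots in this section lie in
$[\alpha,\beta]$. Algorithm B has two parts. The first identifies the
structure when the data single one out, and the second applies even when they
do not.

\subsection{Finding the coarsest structure}

Let $\eta^*_\ell$ be the minimal backward error for the structure $\ell$. The
{\em cuts} of $\ell$ are the sums $\ell_1+\dots+\ell_j$ for $1\le j<m$. They
determine $\ell$. A structure $\ell'$ {\em refines} $\ell$ if it has all the
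cuts of $\ell$, and in that case $\eta^*_{\ell'}\le\eta^*_\ell$.

For $1\le j<n$, let $\ell^{(j)}=[1,\dots,1,2,1,\dots,1]$ be the structure with
every cut except $j$. The first part of Algorithm B computes numbers $\phi_j$
with $|\phi_j-\eta^*_{\ell^{(j)}}|<\eps/2$, using Theorem \ref{thm:main}.

\begin{theorem}\label{thm:coarse}
Suppose that $\eta^*_\ell\le\tau$, and that every structure $\ell'$ with
$\eta^*_{\ell'}\le\tau+\eps$ refines $\ell$. Then the cuts of $\ell$ are exactly
the indices $j$ with $\phi_j>\tau+\eps/2$. In particular, $\ell$ is found in
polynomial time.
\end{theorem}

{\em Proof.} If $j$ is not a cut of $\ell$, then $\ell^{(j)}$ refines $\ell$,
so $\eta^*_{\ell^{(j)}}\le\tau$. If $j$ is a cut, then $\ell^{(j)}$ does not
refine $\ell$, so $\eta^*_{\ell^{(j)}}>\tau+\eps$. \qed

Apart from the margin $\eps$, the hypothesis says exactly that a unique
coarsest structure exists within the tolerance. No constant depending on the
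degree or the roots is lost. The numbers $\phi_j$ do not depend on $\tau$, so
one computation serves all tolerances.

\subsection{Few distinct roots without a uniqueness assumption}

The second part runs Algorithm A with $\ell=[1,\dots,1]$, so that $m=n$. It
then joins $y_j$ and $y_{j+1}$ whenever $1\le j<n$ and wall $j$ belongs to the
final reference. All roots in a joined group are replaced by the largest of
them.

\begin{theorem}\label{thm:few}
Suppose that some monic polynomial with $\mu$ distinct roots, all in
$[\alpha,\beta]$, satisfies the bounds $a_k^-\le e_k\le a_k^+$. Without knowing
$\mu$, this procedure finds in polynomial time a polynomial that fits within
$\eps$ and has at most $2\mu-1$ distinct roots, all in $[\alpha,\beta]$.
\end{theorem}

{\em Proof.} Let $\bdz$ list the $n$ roots of the assumed polynomial in
nonincreasing order. Since $\bdz$ fits, Algorithm A outputs some $\bdy$ and
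$R$. The gaps of the walls in $R$ are at most $5\gamma$, so joining moves no
root by more than $5n\gamma$. The bounds are then violated by at most
$\eps/2+2\gamma+5n\Lambda\gamma\le\eps$.

Let $d$ members of $R$ have positive index. They are its last $d$ members.
Their slacks are at most $2\gamma$ at $\bdy$ and at least $\eps/2$ at $\bdz$, so
each such pair $(k,s)$ satisfies
\begin{equation}\label{eq:neg}
s\,\big(e_k(\bdz)-e_k(\bdy)\big)<0 .
\end{equation}
On each of the $\mu$ stretches where $z_j$ is constant, $z_j-y_j$ is
nondecreasing. The word of $\bdz-\bdy$ is therefore contained in the word
$(-,+,\dots,-,+)$ of length $2\mu$. If $d\ge2\mu$, the last $2\mu$ signs of $R$
form precisely this word, and (\ref{eq:neg}) contradicts Theorem
\ref{thm:rule}. Hence $d\le2\mu-1$.

Exactly $d+1$ of the walls $0,\dots,n$ are absent from $R$. Wall $n$ is one of
them, because its sign is $(-1)^n$ while the first member of $R$ has sign
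$(-1)^{n-1}$. So there are at most $d+1$ groups, which suffices when $d$ is
even. When $d$ is odd, wall $0$ is absent too. Indeed, its sign is $+$, but it
would be member number $n-d$, whose sign is $(-1)^d$. There are then at most
$d$ groups. \qed

\section{Remarks on the limitations}\label{sec:lim}

Negative roots are covered by the reflection $x\mapsto-x$. By translation, the
results also apply to real roots in any compact interval, if the data are
Taylor coefficients at a point outside that interval.

For roots of both signs, Theorem \ref{thm:alt} is false. Take $x^2+1$ with
$\ell=[2]$ and unit weights. Then $\eta(z)=\max\{2|z|,\,|z^2-1|\}$ has the two
minimizers $\pm(\sqrt2-1)$ in $[-1,1]$.

The maximum norm matters as well. Take $x^2+6x+9$ with $\ell=[2]$ and
$[\alpha,\beta]=[\frac12,3]$. The least squares error $(2z+6)^2+(z^2-9)^2$ has
derivative $4(z-1)(z-2)(z+3)$, and hence the two local minimizers $\frac12$
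and $2$. Thus Corollary \ref{cor:ls} does not extend to arbitrary data. The
point $\bdz^*$ does come within a factor $\sqrt n$ of the least weighted
2-norm error on $\Delta$, by the equivalence of the two norms.

Finally, the order of the multiplicities is part of the input of Algorithm A.
We do not know whether one can minimize over all orders in polynomial time, or
whether $2\mu-1$ can be replaced by $\mu$ in Theorem \ref{thm:few}.

\end{document}
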